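# A short proof of the local Rademacher bound for Besov balls

Claude

*Autonomous unpublished manuscript*

**Abstract:** Loustau's analysis of classification with a Besov penalty rests on a bound for the local Rademacher average of a Besov ball. We prove this bound in half a page, for the full range of parameters and in every dimension at once. The idea is to orthogonalize the wavelet levels with respect to the law of the inputs. The only probabilistic ingredient left is the variance of a sum of independent variables, and no lower bound on the input density is needed. We also deduce an oracle inequality and the corresponding learning rates.

## 1. Introduction

### 1.1. *Classification framework*

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ with law $P$ on $\mathbb R^d\times\{-1,1\}$. Write $P_X$ for the law of $X$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$. A real function $f$ predicts the label by its sign, with $\operatorname{sign}(0)=1$. It is compared with the Bayes rule $f^*=\operatorname{sign}(2\eta-1)$ through the *excess risk*
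$$\mathcal E(f)=\mathbb P(\operatorname{sign}f(X)\ne Y)-\mathbb P(f^*(X)\ne Y).$$
Let $l_f(x,y)=(1-yf(x))_+$ be the hinge loss and $L(f)=P(l_f-l_{f^*})$. Then $\mathcal E(f)\le L(f)$ for every $f$ (see [1]).

### 1.2. *Besov regularization*

With $P_n$ the empirical measure, Loustau [6] studies the estimator
$$\hat g_n\in\arg\min_{f\in\mathcal B_{spq}(\mathbb R^d)}\big(P_nl_f+\alpha_n\Phi(\|f\|_{spq})\big),\tag{1}$$
where $\Phi$ is typically linear or quadratic. His main theorem [6, Theorem 1] bounds the local Rademacher average of the balls of $\mathcal B_{spq}(\mathbb R^d)$. His learning rates follow from it through the model selection theorem of [2].

The proof in [6] is the only one we know in print. It expands the Rademacher process in wavelets and treats coarse and fine levels separately. The fine levels require two applications of Hölder's inequality, Rosenthal's inequality, and estimates of the higher moments of each wavelet.

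Two other standard routes give part of the result.

- For $q\le2$, one can embed the Besov ball in a Sobolev ball, apply Mendelson's theorem on kernel classes [8], and estimate the eigenvalues of the associated integral operator. The required embedding fails for $q>2$.
- One can combine entropy estimates for Besov balls with chaining. The usual local maximal inequalities [15] contain a second term, which does not vanish with the localization radius.

### 1.3. *Orthogonalization*

The localization is expressed in $L^2(P_X)$, whereas wavelets are orthogonal for Lebesgue measure. We therefore use wavelets only to produce nested finite-dimensional spaces, and we decompose along these spaces orthogonally *in* $L^2(P_X)$. Each component then obeys both the localization and the smoothness constraint, and a single application of the Cauchy–Schwarz inequality handles all levels. No moment inequality, spectral theory or entropy estimate is involved.

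The ingredients are classical. The estimate for one finite-dimensional space appears in [4, Example 1], and the same computation underlies [8]. Summing finite-rank pieces of dyadic size is a standard device in the theory of approximation numbers [10, 11]. Local Gaussian widths of ellipses are related to finite-dimensional approximation in [16]. Our contribution is to see that these devices, applied in $L^2(P_X)$, give the whole of Loustau's theorem directly.

Section 2 states the theorem, Section 3 gives its statistical consequences, and Section 4 concludes. Proofs are in Section 5. The proof of the theorem is Section 5.1, which depends only on Section 2.1.

## 2. Wavelet framework

### 2.1. *Besov spaces and wavelets*

Fix an orthonormal wavelet basis of $L^2(\mathbb R^d)$ that is compactly supported and of class $C^N$ with $N>s$ (see [3, 9]). Level $j\ge0$ consists of the functions
$$2^{jd/2}\psi_l(2^jx-k),\qquad k\in\mathbb Z^d,\quad 1\le l\le 2^d-1.$$
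The integer translates of the scaling function are also placed in level $0$. For a wavelet series $f=\sum_{j\ge0}f_j$, let $f_j$ denote its part at level $j$, and $\beta_j$ the sequence of coefficients of $f_j$.

For $s>0$ and $1\le p,q\le\infty$, the space $\mathcal B_{spq}(\mathbb R^d)$ consists of the series for which
$$\|f\|_{spq}=\Big\|\big(2^{ju}\|\beta_j\|_{\ell^p}\big)_{j\ge0}\Big\|_{\ell^q}<\infty,\qquad u=s+d\Big(\frac12-\frac1p\Big).\tag{2}$$
Up to a factor depending on $d$, this is the norm used in [6]. Passing to an equivalent norm changes only the constants below. Section 5.2 shows how to start from the Fourier definition of Besov spaces instead, with no wavelet theory at all.

The supports within a level have bounded overlap. Hence
$$\|f_j\|_{L^m(\mathbb R^d)}\le c\,2^{jd(1/2-1/m)}\|\beta_j\|_{\ell^m},\qquad 1\le m\le\infty.\tag{3}$$
Taking $m=p$ shows that the series converges in $L^p$. If $s>d/p$, that is $u>d/2$, taking $m=\infty$ shows that it converges uniformly. In that case $f$ is continuous and $\|f\|_\infty\le c\|f\|_{spq}$.

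### 2.2. *Local complexity of Besov balls*

Let $B(R)=\{f:\|f\|_{spq}\le R\}$. Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs, independent of the sample.

**Theorem 1.** *Assume that $P_X$ has a density $\rho\le A$ that vanishes outside a compact set $K$. Let $1\le p\le2$, $1\le q\le\infty$ and $s>d/p$. Then, for all $n\ge1$ and $R,r>0$,*
$$\mathbb E\sup_{f\in B(R):\,\mathbb Ef(X)^2\le r}\left|\frac1n\sum_{i=1}^n\epsilon_if(X_i)\right|\le\frac c{\sqrt n}\,R^{\frac d{2u}}\,r^{\frac{s-d/p}{2u}}.$$
*The constant $c$ depends only on $A$, the diameter of $K$, $d$, $s$, $p$ and the wavelet basis.*

**Remark 1.** This is [6, Theorem 1] without the hypothesis $\rho\ge a>0$. The proof also avoids two delicate steps of [6]. One is equation (24) there, which replaces a constraint on $\int_Kf^2$ by the stronger constraint on $\int_{\mathbb R^d}f^2$. The other is the comparison of $\|f\|_{L^2(\mathbb R^d)}$ with $\sum_j\|\beta_j\|_{\ell^2}$, which in general holds in one direction only.

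**Remark 2.** The constant in [6] also depends on $K$, through the number of wavelets that meet $K$. This dependence is necessary. Take $p=q=2$, and let $\rho=1$ on $M$ cubes of volume $1/M$ centered at widely separated points $x_k\in\mathbb Z^d$. Let $\chi$ be a smooth bump equal to $1$ on $[-1,1]^d$. The functions $M^{-1/2}\sum_k\pm\chi(\cdot-x_k)$ are admissible for $R=\|\chi\|_{s22}$ and $r=1/M$. By the central limit theorem, $\sqrt n$ times their Rademacher average tends to $\sqrt{2/\pi}$ as $n\to\infty$. So $c$ must grow with $M$.

## 3. Statistical performances

The results of this section play no part in the proof of Theorem 1. They are versions of Proposition 1 and Corollary 1 of [6]. Unlike [6], we leave the dependence on the noise parameters inside the constants.

### 3.1. *Oracle inequality*

As in [2, 6], assume that for some $\eta_0,\eta_1>0$, almost surely,
$$|\eta(X)-\tfrac12|\ge\eta_0,\qquad \eta_1\le\eta(X)\le1-\eta_1.\tag{4}$$

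**Proposition 1.** *Assume (4) and the hypotheses of Theorem 1. Let $\Phi$ be non-decreasing, with $\Phi(0)=0$ and $\Phi(x)\ge x$ for $x\ge1/2$. There are constants $c_1,c_2$, depending only on $\eta_0$, $\eta_1$ and the quantities listed in Theorem 1, with the following property. If $\alpha_n\ge c_1n^{-2u/(2u+d)}$, then any measurable solution of (1) satisfies*
$$\mathbb EL(\hat g_n)\le2\inf_{g\in\mathcal B_{spq}(\mathbb R^d)}\big(L(g)+\alpha_n\Phi(\|g\|_{spq})\big)+c_2\alpha_n.$$

### 3.2. *Rates of convergence*

**Corollary 1.** *Assume in addition that $f^*$ agrees $P_X$-almost everywhere with an element of $\mathcal B_{\gamma p\infty}(\mathbb R^d)$, where $0<\gamma<s$. Take $\alpha_n=c_1n^{-2u/(2u+d)}$. Then, with $C$ independent of $n$,*
$$\mathbb E\,\mathcal E(\hat g_n)\le\begin{cases}C\,n^{-\frac\gamma s\frac{2u}{2u+d}}&\text{if }\Phi(x)=x,\\[4pt] C\,n^{-\frac\gamma{2s-\gamma}\frac{2u}{2u+d}}&\text{if }\Phi(x)=2x^2.\end{cases}$$

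**Remark 3.** These are the exponents of [6], and we do not claim that they are optimal. Schölpple, Liu and Steinwart [12] report improved rates for the hinge loss, using entropy numbers.

## 4. Conclusion

Apart from the continuity of its elements, Theorem 1 uses one property of a Besov ball: it lies within distance $cR2^{-ju}$, in $L^2(P_X)$, of a space of dimension at most $c2^{jd}$. The parameter $p$ enters only through $u$, and $q$ does not enter at all. The same proof applies to any class of continuous functions on $K$ with this approximation property for some $u>d/2$.

## 5. Proofs

The value of $c$ may change at each occurrence. We write $\nu(f)=\frac1n\sum_{i=1}^n\epsilon_if(X_i)$.

### 5.1. *Proof of Theorem 1*

Let $\mathcal F=\{f\in B(R):\mathbb Ef(X)^2\le r\}$. Since $C(K)$ is separable, we may replace $\mathcal F$ by a countable subset that is dense for the uniform norm on $K$, and so ignore null sets. Unlabelled norms, distances and projections refer to $L^2(P_X)$.

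*Approximation.* Let $V_j\subset L^2(P_X)$ be the span of the basis functions of levels $0,\dots,j$, and let $V_{-1}=\{0\}$. At most $c2^{md}$ functions of level $m$ have support meeting $K$. Therefore
$$\dim V_j\le c\,2^{jd}.\tag{5}$$
For $f\in\mathcal F$, we have $\|\beta_m\|_{\ell^2}\le\|\beta_m\|_{\ell^p}\le R2^{-mu}$, because $p\le2$. The bound $\rho\le A$ and Parseval's identity give, for $j\ge0$,
$$\operatorname{dist}(f,V_{j-1})\le\Big(A\sum_{m\ge j}\|\beta_m\|_{\ell^2}^2\Big)^{1/2}\le cR\,2^{-ju}.\tag{6}$$

*Orthogonalization.* Let $Q_j$ be the orthogonal projection onto $V_j\ominus V_{j-1}$, and let $(e_{jk})_k$ be an orthonormal basis of that space. Since $Q_j$ is a contraction that vanishes on $V_{j-1}$,
$$\|Q_jf\|\le\delta_j:=\min\big(\sqrt r,\ cR2^{-ju}\big),\qquad f\in\mathcal F.$$
By (6), $f=\sum_jQ_jf$ in $L^2(P_X)$. The equality also holds almost everywhere, because $\sum_j\delta_j<\infty$. By the Cauchy–Schwarz inequality, almost surely,
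$$\sup_{f\in\mathcal F}|\nu(f)|\le\sum_{j\ge0}\delta_j\Big(\sum_k\nu(e_{jk})^2\Big)^{1/2}.$$
The signs are independent and centered, so $\mathbb E\,\nu(e_{jk})^2=\|e_{jk}\|^2/n=1/n$. Jensen's inequality and (5) yield
$$\mathbb E\sup_{f\in\mathcal F}|\nu(f)|\le\frac c{\sqrt n}\sum_{j\ge0}2^{jd/2}\min\big(\sqrt r,\ R2^{-ju}\big).$$

*Summation.* Define $t>0$ by $Rt^{-u}=\sqrt r$. The terms with $2^j\le t$, if any, increase geometrically. Those with $2^j>t$ decrease geometrically, since $u-d/2=s-d/p>0$. The sum is therefore at most
$$c\big(\sqrt r\,t^{d/2}+R\,t^{d/2-u}\big)=2c\,R^{\frac d{2u}}\,r^{\frac{s-d/p}{2u}}.\qquad\blacksquare$$

### 5.2. *The Fourier definition*

This subsection is needed only if one prefers not to take (2) as the definition. We check (5) and (6) from the Littlewood–Paley definition [14], with trigonometric polynomials in place of wavelets.

Under that definition, $f\in B(R)$ is a sum $\sum_{m\ge0}f_m$, where $\hat f_m$ is supported in $\{|\xi|\le2^{m+1}\}$ and $\|f_m\|_{L^p(\mathbb R^d)}\le R2^{-ms}$. Fix a Schwartz function $w$ with $\hat w=1$ on $\{|\xi|\le2\}$. Then $f_m=f_m*2^{md}w(2^m\cdot)$, and Young's inequality gives
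$$\|f_m\|_{L^2(\mathbb R^d)}\le cR2^{-mu},\qquad\|f_m\|_\infty\le cR2^{-m(s-d/p)}.$$
Thus $f$ is continuous. Moreover, in $L^2(\mathbb R^d)$, the function $g=\sum_{m<j}f_m$ has norm at most $cR$ and lies within $cR2^{-ju}$ of $f$.

Fix a smooth function $\chi$ that equals $1$ on $K$ and is supported in the interior of a cube. Expand $\chi g$ in a Fourier series on this cube. The coefficient at frequency $\omega$ is a constant multiple of $(\hat\chi*\hat g)(\omega)$. If $|\omega|>2^{j+1}$, then $|\omega-\xi|\ge|\omega|/2$ on the support of $\hat g$. By the Cauchy–Schwarz inequality and the rapid decay of $\hat\chi$, the coefficient then has modulus at most $cR|\omega|^{-u-d}$. These moduli sum to at most $cR2^{-ju}$.

For $j\ge0$, let $V_j$ be the space of real trigonometric polynomials on the cube with frequencies $|\omega|\le2^{j+2}$, and let $V_{-1}=\{0\}$. Since $\chi g=g$ on $K$, these spaces satisfy (5) and (6). The rest of Section 5.1 is unchanged.

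### 5.3. *Proof of Proposition 1*

We localize by excess risk plus penalty, as is customary for support vector machines [2, 13]. Two standard facts are used. Let $g$ be a bounded function, let $\mathcal G$ be a countable class, and set $Z=\sup_{f\in\mathcal G}|(P_n-P)(l_f-l_g)|$. Since the loss is $1$-Lipschitz, symmetrization and contraction [5] give
$$\mathbb EZ\le4\,\mathbb E\sup_{f\in\mathcal G}|\nu(f-g)|.\tag{7}$$
Suppose that $\|f-g\|_\infty\le b$ and $\mathbb E(f-g)^2(X)\le v$ on $\mathcal G$. Talagrand's inequality, in the form of [7], gives for $x>0$ and a universal constant $c$
$$\mathbb P\Big(Z>2\,\mathbb EZ+c\sqrt{vx/n}+c\,bx/n\Big)\le e^{-x}.\tag{8}$$
By separability, both facts extend to classes of continuous functions on $K$.

Write $\alpha=\alpha_n$ and $\theta=d/(2u)$. We take $c_1\ge1$, so that $n\alpha^{1+\theta}\ge c_1$.

When $\eta>1/2$, the convex function $z\mapsto\eta(1-z)_++(1-\eta)(1+z)_+$ has one-sided slopes $1-2\eta$ and $1-\eta$ at $z=1$. The case $\eta<1/2$ is symmetric. Hence (4) implies
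$$L(f)\ge\min(2\eta_0,\eta_1)\,\mathbb E|f-f^*|(X).\tag{9}$$

Put $D(f)=L(f)+\alpha\big(1+\Phi(\|f\|_{spq})\big)$, so that $D(f)\ge\alpha\|f\|_{spq}$. Fix $g\in\mathcal B_{spq}(\mathbb R^d)$ and $t\ge D(g)$. If $D(f)\le t$, then
$$\|f-g\|_{spq}\le\frac{2t}\alpha,\qquad\|f-g\|_\infty\le\frac{ct}\alpha,\qquad\mathbb E(f-g)^2(X)\le\frac{ct^2}\alpha,$$
where the third bound follows from the second and (9). Let $Z_t$ be the variable $Z$ for the class $\{f:D(f)\le t\}$. By (7) and Theorem 1,
$$\mathbb EZ_t\le\frac c{\sqrt n}\Big(\frac t\alpha\Big)^{\theta}\Big(\frac{t^2}\alpha\Big)^{\frac{1-\theta}2}=\frac{ct}{\sqrt{n\alpha^{1+\theta}}}\le\frac t{16},$$
provided $c_1$ is large enough. Apply (8) with $x=c_0n\alpha$ for a small constant $c_0>0$. This gives
$$\mathbb P(Z_t>t/4)\le e^{-c_0n\alpha}\le e^{-c_0\alpha^{-\theta}}\le c\min(1,\alpha^2).\tag{10}$$

Comparing $\hat g_n$ with $0$ in (1) gives $\alpha\Phi(\|\hat g_n\|_{spq})\le1$. Hence $\|\hat g_n\|_{spq}\le1+1/\alpha$ and $D(\hat g_n)\le T:=c(\alpha+1/\alpha)$. Comparing $\hat g_n$ with $g$ gives
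$$D(\hat g_n)-D(g)\le(P-P_n)(l_{\hat g_n}-l_g).$$

If $D(\hat g_n)>2D(g)$, then $t/2<D(\hat g_n)\le t$ for some $t=2^kD(g)$ with $k\ge2$ and $t<2T$. For this $t$, the last display forces $Z_t>t/4$. The possible values of $t$ sum to at most $4T$, so (10) gives
$$\mathbb ED(\hat g_n)\le2D(g)+cT\min(1,\alpha^2)\le2D(g)+c\alpha.$$
Since $L\le D$, taking the infimum over $g$ completes the proof. $\blacksquare$

### 5.4. *Proof of Corollary 1*

Since $\mathcal E\le1$, we may assume $\alpha_n\le1$. Let $h\in\mathcal B_{\gamma p\infty}(\mathbb R^d)$ agree with $f^*$ almost surely, and let $g=\sum_{j\le J}h_j$ be its wavelet series truncated at level $J\ge0$. By (2) and (3),
$$\|g\|_{spq}\le C2^{J(s-\gamma)},\qquad L(g)\le A^{1/p}\|g-h\|_{L^p(\mathbb R^d)}\le C2^{-J\gamma}.$$

For $\Phi(x)=x$, choose $2^J$ within a factor $2$ of $\alpha_n^{-1/s}$. Proposition 1 gives $\mathbb EL(\hat g_n)\le C\alpha_n^{\gamma/s}$.

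For $\Phi(x)=2x^2$, choose $2^J$ within a factor $2$ of $\alpha_n^{-1/(2s-\gamma)}$. Proposition 1 gives $\mathbb EL(\hat g_n)\le C\alpha_n^{\gamma/(2s-\gamma)}$.

Both claims now follow from $\mathcal E\le L$. $\blacksquare$
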